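\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{definition*}{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}

\title{How Much Parallelization Accelerates Convex Optimization:\\ Tight Trade-offs between Adaptivity and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many rounds of polynomially many parallel function evaluations are needed to solve a convex problem within a given approximation factor. Parallel submodular maximization is measured in these terms, whereas the known parallel speedups for convex optimization concern additive error for Lipschitz functions in particular geometries.

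For maximizing a nonnegative concave function over an arbitrary convex body in $\R^n$, we show that the adaptive complexity of an $\alpha$-approximation is $\tilde\Theta(\sqrt{n/\alpha})$ for all $2\le\alpha\le n$. For minimizing an unknown, polynomially conditioned norm over a convex set, it is $\tilde\Theta(n^{1/3}+\sqrt{n/\alpha})$. The term $n^{1/3}$ is the adaptive complexity of approximating a norm by an ellipsoid within a polynomial factor. Compared with sequential first-order methods, these are speedups ranging from quadratic to cubic.

The algorithms rest on a new method of acceleration whose rate depends on the Gaussian width of the feasible region instead of its diameter. The method does not need to know this region or to optimize over it. It only evaluates an upper bound on the support function, which need not be convex.
\end{abstract}

\newpage

\section{Introduction}

This paper is about the quality of the solutions that a convex optimization algorithm can reach in a limited number of parallel steps. The measure of parallel time is \emph{adaptivity}: the number of rounds of interaction with an oracle that answers polynomially many queries per round.

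For submodular maximization, adaptivity is studied together with approximation, and a constant factor is attainable in logarithmically many rounds \cite{BS18a}. Balkanski and Singer \cite{BS18b} asked whether convex optimization admits a comparable acceleration. They showed, with a construction close to one of Nemirovski \cite{Nem94}, that the rate of subgradient descent for Lipschitz functions cannot be improved during the first $\tilde\Omega(n^{1/3})$ rounds. Bubeck et al.\ \cite{BJLLS19} extended this range to $\tilde\Omega(\sqrt n)$, and gave an algorithm with additive error $\eps$ on the Euclidean ball that uses $\tO(n^{1/3}\eps^{-2/3})$ rounds.

These results compare the error with the product of a Lipschitz constant and a diameter. That product can exceed the optimal value by an arbitrary factor, and it changes with the coordinates. So the results leave open the question in the form in which it was answered for submodular functions.
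\begin{center}
\emph{Which approximation factor can convex optimization achieve in $r$ parallel rounds?}
\end{center}

\subsection{Main results}

We answer this question, up to logarithmic factors, for two basic convex problems in which a multiplicative guarantee makes sense. The first is to maximize a continuous concave function $f:K\to[0,\infty)$ over a known convex body $K\subset\R^n$. An $\alpha$-approximation is a point $x\in K$ with $f(x)\ge \max_K f/\alpha$. Nothing is assumed about the gradients of $f$ or the shape of $K$.

\begin{theorem}\label{thm:concave}
For every convex body $K\subset\R^n$ and every $0<\eps\le n$, there is a randomized algorithm that finds a $(1+\eps)$-approximation for concave maximization over $K$ in $\tO(\sqrt{n/\eps})$ rounds. It makes $\poly(n,1/\eps)$ queries, all in $K$.

Conversely, when $K$ is the simplex, every $r$-adaptive algorithm with $Q$ queries per round has approximation factor $\Omega\big(n/(r^2\log(nQ))\big)$, even for monotone functions. Hence, for $2\le\alpha\le n$, the adaptive complexity of an $\alpha$-approximation is
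$$\tilde\Theta\big(\sqrt{n/\alpha}\big).$$
\end{theorem}

The centroid of $K$ is an $(n+1)$-approximation and costs no queries. The theorem says that $r\le\sqrt n$ rounds improve this factor to $n/r^2$ and no further. Applied to $1-f$, it also minimizes any convex $f:K\to[0,1]$ to additive error $\tO(n/r^2)$.

The second problem is to minimize an unknown norm $N$ over a known closed convex set $K\subset\R^n$. An $\alpha$-approximation is a point $x\in K$ with $N(x)\le\alpha\min_K N$. When $K$ is a hyperplane, this is linear optimization over a symmetric convex body that is given by its gauge. We say that $N$ is \emph{$\kappa$-conditioned} if $|x|\le N(x)\le\kappa|x|$ for all $x$, where $|\cdot|$ is the Euclidean norm.

\begin{theorem}\label{thm:norm}
For every $0<\eps\le n$ and $\kappa\ge2$, there is a randomized algorithm that finds a $(1+\eps)$-approximation for minimizing a $\kappa$-conditioned norm in $\tO(n^{1/3}\log\kappa+\sqrt{n/\eps})$ rounds. It makes $\poly(n,1/\eps,\log\kappa)$ queries.

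Both terms are necessary. For $\alpha\ge2$ and $\alpha n\le\kappa\le\poly(n)$, the adaptive complexity of an $\alpha$-approximation is
$$\tilde\Theta\big(n^{1/3}+\sqrt{n/\alpha}\big).$$
\end{theorem}

The trade-off for norms therefore has a jump. With $n^{1/3}$ rounds, no algorithm beats the factor $\kappa/n$, which can be an arbitrarily large polynomial. With a polylogarithmic factor more rounds, the best factor drops to about $n^{1/3}$, and from there it follows the curve $n/r^2$. The jump comes from the problem of \emph{rounding}. An $\alpha$-rounding of $N$ is a Euclidean norm $x\mapsto|Lx|$ with $|Lx|\le N(x)\le\alpha|Lx|$ for all $x$.

\begin{theorem}\label{thm:rounding}
A $4n$-rounding of a $\kappa$-conditioned norm can be found in $\tO(n^{1/3}\log\kappa)$ rounds with $\poly(n,\log\kappa)$ queries. For every $\alpha\ge1$, an $\alpha$-rounding of an $\alpha n$-conditioned norm cannot be found in $n^{1/3}$ rounds with $\poly(n)$ queries.
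\end{theorem}

\paragraph{Some remarks.}
The bounds are polynomially smaller than the cost of any sequential first-order method, as two counting arguments show. Consider $f(x)=\min_{j\in S}x_j$ on the simplex, for a random set $S$ of size $k=\lfloor n/(2\alpha)\rfloor$. A first-order query has at most $n$ possible answers, and a fixed point is an $\alpha$-approximation with probability at most $2^{-k}$. So $\Omega(k/\log n)$ queries are needed. Similarly, an $\alpha$-approximation for the norm $\max\{|x_0|,\,2\alpha\max_j|x_j-s_jx_0|\}$ on the hyperplane $x_0=1$ determines the hidden signs $s_j$, which takes $\Omega(n/\log n)$ queries.

We count rounds and queries, and we do not bound the computation between rounds. The dependence on $\eps$ is tight when $\eps$ is bounded below by a constant. We make no claim of tightness as $\eps\to0$.

\subsection{Technical overview}

One round of random queries reveals a Gaussian smoothing of the objective on a whole ball. Suppose that the ball has radius $1$, that $x$ is the current solution, and that $z$ is a guess for the optimum $x^\star$. We examine the ball around $(1-\tau)x+\tau z$. Either it contains a point that closes a $\tau$ fraction of the gap, or convexity gives a halfspace that contains $x^\star$ and lies at distance $d=1/\tau$ from $z$. We call this halfspace a deep cut. The task is then to choose guesses that receive few deep cuts.

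If $|x^\star|\le R$, repeated projection receives at most $R^2/d^2$ cuts. In our problems $R$ is about $n$, and this bound leads to the factor $n/r^{3/2}$. To reach $n/r^2$ we use the Gaussian width $W$ of the region that contains $x^\star$, and we bound the number of cuts by $\tO(W/d)$. In suitable coordinates, the width is as small as the radius up to logarithmic factors, while Gaussian noise still fits inside the region. This is the $MM^*$ estimate from convex geometry.

The main difficulty is that for norm minimization this region is the unit ball of the unknown norm. A natural guess would be its Steiner point, but computing that point requires solving the problem we started with. We avoid this circularity with a \emph{transport learner}. It starts from any function $b$ that satisfies $b(\theta)\ge\theta\cdot x^\star$ everywhere and has a small Gaussian mean. After each cut, it composes $b$ with one fixed one-dimensional transport map in the direction of the cut. The inequality is preserved, the mean decreases, and an evaluation of the new function still costs one evaluation of $b$. For norms we obtain $b$ by turning Pisier's proof of the $K$-convexity bound into a one-round procedure.

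\subsection{Related work}

Lower bounds for parallel convex optimization go back to Nemirovski \cite{Nem94}. They were developed for the Euclidean setting in \cite{BS18b,WWSMS18,BJLLS19} and for $\ell_p$ geometries in \cite{DG20}. Our hard functions use the staggered offsets common to these works. One of them combines the disjoint blocks of \cite{BS18b} with a blockwise version of the wall of \cite{BJLLS19}. Another resembles the hard matroids of Karp, Upfal and Wigderson \cite{KUW88}.

Parallel algorithms based on randomized smoothing begin with \cite{DBW12}. The idea of learning a Gaussian convolution on a ball by importance sampling is from \cite{BJLLS19}. Acceleration with a ball oracle was developed there and in \cite{CJJ20}, and it was applied to the box in \cite{CGJS23}. Our Lemma~\ref{lem:deep} with the projection learner is a geometric form of that acceleration. We use it for rounding, where it is optimal. For a constant-factor approximation it would need $\tO(n^{2/3})$ rounds even in the coordinates we choose. For norm minimization with a general polynomial $\kappa$, we know of no earlier bound below the $\tO(n)$ rounds of cutting plane methods \cite{NY83}.

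Multiplicative guarantees for norm minimization, and their connection with rounding, were studied by Nesterov \cite{Nes08} for explicitly given problems. Mean width was used as a potential function, together with the Steiner point, for chasing nested convex bodies \cite{BKLLS20}. The transport learner is modeled on that argument and removes the need to know the body. It is also related to the randomized relaxations of online learning \cite{RSS12}. Sequential rates that improve on diameter bounds for certain known domains were recently obtained in \cite{BGMM26}.

From convex geometry we use the $\ell$-position of Lewis \cite{Lew79} and Figiel and Tomczak-Jaegermann \cite{FT79}, and Pisier's $K$-convexity argument \cite{Pis89}. We prove the versions of these that we need. For general bodies in Theorem~\ref{thm:concave} we quote the non-symmetric $MM^*$ estimate of Bizeul and Klartag \cite{BK25}, which builds on a bound of E.~Milman \cite{Mil15}.

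\subsection{Adaptivity}

\begin{definition*}
An algorithm with access to a value oracle is \textbf{$r$-adaptive} if it submits its queries in $r$ batches, where each batch depends only on its random coins and on the answers to earlier batches. The \textbf{adaptive complexity} of a task is the least $r\ge1$ for which an $r$-adaptive algorithm with $\poly(n)$ queries per batch succeeds with probability $2/3$ on every instance.
\end{definition*}

We assume that $n$ is sufficiently large. The notation $\tO$ hides powers of logarithms of $n$, $1/\eps$ and $\log\kappa$. A subroutine succeeds \emph{with high probability} if its failure probability can be reduced to any $\delta$ at the cost of a $\poly(1/\delta)$ factor in queries and no additional rounds. Our algorithms call polynomially many such subroutines, so a union bound applies.

We write $\Ball(y,\rho)$ for a closed Euclidean ball and $g$ for a standard Gaussian vector. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

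\subsection{Paper organization}

Section~\ref{sec:deep} reduces optimization to two conditions: a local estimate of the objective, and a learner that receives few cuts. Section~\ref{sec:learner} constructs the transport learner. Section~\ref{sec:algorithms} gives the algorithms and Section~\ref{sec:hard} gives the hard functions. Section~\ref{sec:main} combines them.

\section{The Deep Cut Method}\label{sec:deep}

We first describe what can be learned in one round. We then show how to use this information far from where it was collected.

\subsection{Estimating a function on a ball}

\begin{lemma}\label{lem:estimate}
Let $V\ge1$, and let $(P_u)$ be known distributions indexed by a ball in $\R^m$ with center $y$ and radius at most $V$. Let $H(u)=\E_{P_u}h$. Assume that on this ball $H$ is $V$-Lipschitz and
$$\E_{P_y}\Big[\Big(h\,\frac{dP_u}{dP_y}\Big)^2\Big]\le V^2 .$$
Then one round of $\poly(m,V,1/\eta)$ evaluations of $h$ gives, with high probability, a function that is within $\eta$ of $H$ on the whole ball.
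\end{lemma}

\begin{proof}
Take an $\eta/(2V)$-net of the ball with at most $(1+4V^2/\eta)^m$ points. Draw independent groups of $\lceil16V^2/\eta^2\rceil$ samples from $P_y$. For a net point $u$, the average of $h\,dP_u/dP_y$ over one group is within $\eta/2$ of $H(u)$ with probability at least $3/4$, by Chebyshev's inequality. The median over $O(m\log(2+V/\eta)+\log(1/\delta))$ groups is therefore within $\eta/2$ at all net points simultaneously, with probability $1-\delta$. At any other point, use the estimate at the nearest net point.
\end{proof}

The lemma applies to the smoothing $H(u)=\E h(u+\sigma g)$ of a Lipschitz function on $\Ball(y,2\sigma)$. In this case the second moment equals $e^{|u-y|^2/\sigma^2}\E h(2u-y+\sigma g)^2$, and the first factor is at most $e^4$.

\subsection{Two sufficient conditions for acceleration}

\begin{definition}\label{def:learner}
Let $x^\star\in\Ball(0,R)$ be unknown. A \textbf{cut of depth $d$} for a point $z$ is a point $p\in\Ball(0,R)$ with
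$$|p-z|>d\qquad\text{and}\qquad (p-z)\cdot(x^\star-p)\ge0 .$$
A \textbf{learner} holds a guess $z$. It may spend one round of queries to choose its first guess, and one round to update the guess after each cut. It has \textbf{mistake bound} $M$ at depth $d$ if, with high probability, it receives at most $M$ cuts of depth $d$, however they are chosen.
\end{definition}

The \emph{projection learner} starts at $0$ and replaces $z$ by $p$. Every cut satisfies $|p-x^\star|^2\le|z-x^\star|^2-d^2$, so its mistake bound is $R^2/d^2$.

\begin{lemma}\label{lem:deep}
Let $H:\R^m\to\R$ be convex, let $\C\subset\Ball(0,R)$ be a known compact convex set, and let $x^\star\in\C$. Let $v_0\ge H(0)$ and $v\ge H(x^\star)$ be known, and let $0<\rho\le\min\{d,R\}$. Assume the following.
\begin{itemize}
\item \textbf{Local estimation:} for every $y\in\D:=\conv(\C\cup\{0\})$, one round gives an estimate of $H$ within $\eta$ on $\Ball(y,2\rho)$.
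\item \textbf{Few cuts:} there is a learner for $x^\star$ with mistake bound $M$ at depth $d$.
\end{itemize}
Let $k\ge1$, $\tau=\rho/d$ and $s=1-(1-\tau)^k$. Then $O(k+M)$ rounds suffice to find $p\in\C$ with
$$H(sp)\le(1-s)v_0+sv+10kR\eta/\rho .$$
\end{lemma}

\begin{proof}
Let $\eta'=10R\eta/\rho$. We first turn an estimate on $\Ball(y,2\rho)$ into a known convex function $\hat H$ with
\begin{equation}\label{eq:model}
\hat H\le H\ \text{ on }\D,\qquad \hat H\ge H-\eta'\ \text{ on }\D\cap\Ball(y,\rho).
\end{equation}
Call a convex function on $\R^m$ consistent if it is within $\eta$ of the estimate on $\Ball(y,2\rho)$. Let $\hat H$ be the supremum of the affine functions that lie below all consistent functions on $\D$. The first inequality holds because $H$ is consistent.

For the second, let $u\in\D\cap\Ball(y,\rho)$, let $l$ be an affine minorant of $H$ with $l(u)=H(u)$, and let $H'$ be consistent. The convex function $e=H'-l+2\eta$ is nonnegative on $\Ball(u,\rho)$, and $e(u)\le4\eta$. For $w\in\D$ and $t=\rho/(2R)$,
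$$0\le e(u+t(w-u))\le4\eta+t\,e(w).$$
Hence $H'(w)\ge l(w)-2\eta-8R\eta/\rho\ge l(w)-\eta'$. So $l-\eta'$ takes part in the supremum, which proves \eqref{eq:model}.

The algorithm maintains a point $x\in\D$ and a number $c\ge H(x)$, starting from $x=0$ and $c=v_0$. In each iteration, let $z$ be the guess of the learner and let $z_0$ be its projection onto $\C$. Build $\hat H$ around $y=(1-\tau)x+\tau z_0$, and define the compact convex set
$$\mathcal T=\big\{p\in\C:\ \hat H((1-\tau)x+\tau p)\le(1-\tau)c+\tau v\big\}.$$
It contains $x^\star$, by \eqref{eq:model} and the convexity of $H$. Let $p$ be the projection of $z$ onto $\mathcal T$. There are two cases.
\begin{itemize}
\item If $|p-z|>d$, then $p$ is a cut of depth $d$. Give it to the learner.
\item Otherwise $|p-z_0|\le|p-z|\le d$, so $(1-\tau)x+\tau p\in\Ball(y,\rho)$. Replace $x$ by this point and $c$ by $(1-\tau)c+\tau v+\eta'$. By \eqref{eq:model}, we still have $c\ge H(x)$.
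\end{itemize}
The first case occurs at most $M$ times. By induction, after the second case has occurred $k$ times we have $x\in s\,\C$ and $c\le(1-s)v_0+sv+k\eta'$.
\end{proof}

In the applications one parameter, such as $v$, is unknown. We run the method in parallel for polynomially many values of it and keep the best result. A run with a wrong value is stopped if it finds $\mathcal T$ empty or exceeds its budget of rounds, and its result is discarded.

\section{The Transport Learner}\label{sec:learner}

This section constructs a learner whose mistake bound is linear in $1/d$. It is the step that improves the factor $n/r^{3/2}$ to $n/r^2$.

\subsection{The definition of a width certificate}

\begin{definition}\label{def:cert}
A \textbf{certificate} for $x^\star\in\R^n$ of width $W$ and size $V$ is a randomized procedure that, given $\theta\in\R^n$, makes one round of $\poly(V)$ queries and returns a number $b(\theta)$ such that
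\begin{enumerate}
\item[(i)] $\E b(\theta)\ge\theta\cdot x^\star$ for every $\theta$;
\item[(ii)] $\E b(g)\le W$, where the expectation includes the Gaussian input $g$;
\item[(iii)] $\E b(\theta)^2\le V^2(1+|\theta|)^2$ for every $\theta$.
\end{enumerate}
\end{definition}

If $x^\star$ lies in a known bounded set, then the support function of that set is a certificate, and $W$ is its Gaussian width. In general, $\E b(\theta)$ need not be convex or homogeneous in $\theta$.

\subsection{The construction of the learner}

We need a way to tilt a Gaussian by an almost linear density while moving every point a short distance to the right. Fix $\ell\ge1$ and let $\chi(u)=\max\{-\ell,\min\{\ell,u\}\}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{lemma}\label{lem:shift}
There is a function $\lambda:\R\to[0,1]$ such that, for $u$ standard normal, $u+\lambda(u)$ has density $(1+\chi/(2\ell))\varphi$.
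\end{lemma}

\begin{proof}
Since $\chi$ is odd and $|\chi|\le\ell$, this is a positive probability density. Its distribution function is $F(u)=\Phi(u)-\frac1{2\ell}\int_{|u|}^\infty\chi\varphi$. Hence $\Phi(u)-\frac12\Phi(-|u|)\le F(u)\le\Phi(u)$.

By log-concavity of $\Phi$, we have $\Phi(-|u|-1)/\Phi(-|u|)\le\Phi(-1)/\Phi(0)<1/2$. Therefore
$$\Phi(u)-\Phi(u-1)\ge\Phi(-|u|)-\Phi(-|u|-1)\ge\tfrac12\Phi(-|u|).$$
So $\Phi(u-1)\le F(u)\le\Phi(u)$, and $\lambda(u)=F^{-1}(\Phi(u))-u$ lies in $[0,1]$.
\end{proof}

The learner maintains a procedure $b_t$, starting from the certificate $b_0=b$.
\begin{itemize}
\item Its guess $z_t$ is an empirical estimate of $\E[g\,b_t(g)]$ with error at most $d/4$.
\item On receiving a cut $p$, it sets $a=(p-z_t)/|p-z_t|$ and $c=a\cdot p$, and defines
\begin{equation}\label{eq:update}
b_{t+1}(\theta)=b_t\big(\theta+\lambda(a\cdot\theta)\,a\big)-c\,\lambda(a\cdot\theta).
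\end{equation}
\end{itemize}
The maps in \eqref{eq:update} are explicit. Unrolling the recursion, an evaluation of $b_t$ is a single call to $b$ at a point that is computed without queries. Thus each guess costs one round, regardless of $t$.

\begin{lemma}\label{lem:learner}
Let $x^\star\in\Ball(0,R)$ have a certificate of width $W$ and size $V\ge\max\{n,R,W,1/d\}$, and let $\ell=10\sqrt{\ln V}$. The transport learner has mistake bound $4\ell W/d$ at depth $d$, and makes $\poly(V)$ queries per round.
\end{lemma}

\begin{proof}
All expectations are conditioned on the cuts received so far. Let $w_t=\E b_t(g)$, so that $w_0\le W$.

A cut satisfies $a\cdot x^\star\ge c$, and $\lambda\ge0$. So if $b_t$ has property (i), then
$$\E b_{t+1}(\theta)\ge\theta\cdot x^\star+\lambda(a\cdot\theta)(a\cdot x^\star-c)\ge\theta\cdot x^\star .$$
Hence every $b_t$ has property (i), and $w_t\ge\E[g\cdot x^\star]=0$. It remains to show that $w_{t+1}\le w_t-d/(4\ell)$ for all $t\le4\ell W/d$.

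Since $\lambda\le1$ and $|c|\le R\le V$, property (iii) gives
\begin{equation}\label{eq:moment}
\big(\E b_t(\theta)^2\big)^{1/2}\le V(1+|\theta|+2t).
\end{equation}
As $t\le4\ell V^2$, it follows that $\poly(V)$ samples produce $z_t$ with high probability.

Put $u=a\cdot g$. By Lemma~\ref{lem:shift}, the vector $g+\lambda(u)a$ has density $1+\chi(u)/(2\ell)$ with respect to the law of $g$. In particular $\E\lambda(u)=\E[u\chi(u)]/(2\ell)$. Thus \eqref{eq:update} gives the identity
\begin{equation}\label{eq:drop}
w_{t+1}-w_t=\frac1{2\ell}\,\E\big[\chi(u)\,(b_t(g)-cu)\big].
\end{equation}
If $\chi(u)$ is replaced by $u$, the expectation in \eqref{eq:drop} becomes
$$a\cdot\E[g\,b_t(g)]-c\ \le\ a\cdot z_t+\frac d4-a\cdot p\ \le\ -\frac{3d}4 .$$
To bound the effect of this replacement, note that $\E(u-\chi(u))^2=2\int_0^\infty y^2\varphi(\ell+y)\,dy\le e^{-\ell^2/2}=V^{-50}$. By Cauchy--Schwarz and \eqref{eq:moment}, the expectation changes by at most
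$$V^{-25}\cdot V(2+\sqrt n+2t)\le\frac1{4V}\le\frac d4 .$$
So the expectation in \eqref{eq:drop} is at most $-d/2$, as required.
\end{proof}

The step size in \eqref{eq:drop} does not depend on $d$, and there is no second-order term. This is why a cut gains an amount proportional to $d$ and why $b$ needs no regularity.

\section{The Algorithms}\label{sec:algorithms}

We verify the two conditions of Lemma~\ref{lem:deep} for each problem. Throughout this section, $0<\eps\le n$ and $\beta=\min\{\eps,1\}/10$.

\subsection{Concave maximization}

For a convex body $K$ with $0$ in its interior, let $\|x\|_K=\inf\{t>0:x\in tK\}$ and $h_K(\theta)=\max_{x\in K}\theta\cdot x$. We quote the following form of the $MM^*$ estimate.

\begin{lemma}[\cite{BK25}, with \cite{Mil15}]\label{lem:mm}
There is a universal constant $C$ such that every convex body in $\R^n$ has an invertible affine image $K$, with $0$ in its interior, for which $\E\|g\|_K\cdot\E h_K(g)\le Cn\log^Cn$.
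\end{lemma}

The isotropic position has this property. For the simplex the lemma is elementary. In a regular simplex with inradius $1$, the functions $\|\cdot\|_K$ and $h_K$ are maxima of $n+1$ linear forms of lengths $1$ and $n$ respectively, so the product is $O(n\log n)$.

\begin{lemma}\label{lem:concave}
A $(1+\eps)$-approximation for concave maximization can be found with high probability in $\tO(\sqrt{n/\eps})$ rounds, using $\poly(n,1/\eps)$ queries in $K$.
\end{lemma}

\begin{proof}
\emph{Normalization.} By Lemma~\ref{lem:mm}, we may assume that $\E\|g\|_K=1$ and $\E h_K(g)\le W$, where $1\le W=\tO(n)$. Every vector $y$ satisfies $\E(y\cdot g)_+=|y|/\sqrt{2\pi}$. Applying this to the points of the polar body and of $K$ gives
$$\Ball(0,1/3)\subset K\subset\Ball(0,3W).$$
Thus $-K\subset9WK$, and concavity and nonnegativity give $f(0)\ge\OPT/(10W)$, where $\OPT=\max_Kf$. Query $f(0)$. If it is zero, then $f$ vanishes. Otherwise rescale $f$ so that $f(0)=1/(10W)$. Then $1/(10W)\le\OPT\le1$.

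\emph{Extension.} We extend $f$ by the standard perspective construction. Let $t(x)=\max\{1,\|x\|_K/(1-\beta)\}$ and
$$\bar f(x)=\sup_{t\ge t(x)}\Big(t\,f(x/t)-\frac{t-1}\beta\Big).$$
The expression is jointly concave on the convex set $\{(x,t):t\ge t(x)\}$, so $\bar f$ is concave.

We claim that the supremum is attained at $t_0=t(x)$. The point $y=x/t_0$ lies in $(1-\beta)K$, so there is an affine function $l\ge f\ge0$ on $K$ with $l(y)=f(y)$. Since $y=\beta\cdot0+(1-\beta)\frac y{1-\beta}$, we have $\beta\,l(0)\le l(y)\le1$. For $t\ge t_0$ this gives
$$t\,f(x/t)\le t\,l(x/t)=t_0f(y)+(t-t_0)\,l(0)\le t_0f(y)+(t-t_0)/\beta,$$
which proves the claim. Hence $\bar f$ is evaluated with one query in $K$, and $\bar f=f$ on $(1-\beta)K$. Also $\bar f(x)\ge-4|x|/\beta$ for all $x$, so the concave function $\bar f$ is $(4/\beta)$-Lipschitz.

\emph{Smoothing.} Let $x\in K$, $w\in\R^n$ and $t=1+2(\|w\|_K-\beta)_+$. The point $x'=(1-2\beta)x+w$ has $t(x')\le t$. Moreover, $x'/t$ is a convex combination of $x$, with weight $(1-2\beta)/t$, and of $w/(t-1+2\beta)\in K$. Since $f\ge0$,
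\begin{equation}\label{eq:noise}
\bar f((1-2\beta)x+w)\ge(1-2\beta)f(x)-2(\|w\|_K-\beta)_+/\beta .
\end{equation}
Let $\zeta=\beta/(120nW)$. The function $\|\cdot\|_K$ is $3$-Lipschitz and has Gaussian mean $1$. By Gaussian concentration, there is $\sigma=\Theta(\beta/\sqrt{\log(1/\zeta)})$ with $\sigma\le\beta$ for which the last term of \eqref{eq:noise} has mean at most $\zeta$ when $w=\sigma g$.

Define $H(x)=-\E\bar f(x+\sigma g)$ and $\C=(1-2\beta)K$. Let $x^\star$ be $1-2\beta$ times a maximizer of $f$. By \eqref{eq:noise},
$$H(0)\le\zeta\qquad\text{and}\qquad H(x^\star)\le-(1-2\beta)\OPT+\zeta .$$

\emph{Optimization.} Apply Lemma~\ref{lem:deep} with $R=3W$, $\rho=\sigma$, $v_0=\zeta$ and
$$k=\Big\lceil\sqrt{W\ln(1+2/\eps)/\sigma}\Big\rceil=\tO(\sqrt{n/\eps}),\qquad d=W/k .$$
Then $\tau=\sigma k/W\le1$ and $s\ge1-e^{-\tau k}\ge1/(1+\eps/2)$. Try all multiples of $\zeta$ in $[-1,1]$ as values of $v$. One of them satisfies $H(x^\star)\le v\le-(1-2\beta)\OPT+2\zeta$.

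Local estimation holds by Lemma~\ref{lem:estimate}, with $\eta$ chosen so that $10kR\eta/\rho\le\zeta$. The function $h_K$ is a certificate of width $W$, so Lemma~\ref{lem:learner} gives $M=4\ell k=\tO(k)$. For the right value of $v$, the output $sp$ lies in $\C$, and Jensen's inequality gives
$$f(sp)=\bar f(sp)\ge-H(sp)\ge s(1-2\beta)\OPT-3\zeta\ge\frac{1-2.5\beta}{1+\eps/2}\,\OPT\ge\frac{\OPT}{1+\eps}.$$
The next-to-last step uses $s\ge1/(2n)$ and $\OPT\ge1/(10W)$. A final round selects the best output.
\end{proof}

\subsection{Rounding a norm}

For a norm, suitable coordinates must be learned from the oracle. For an $n\times n$ matrix $S$, let $\Psi(S)=\E N(Sg)$. We use three facts.
\begin{enumerate}
\item[(a)] The function $N(S\,\cdot)$ is $\sqrt{\pi/2}\,\Psi(S)$-Lipschitz, because each of its subgradients $y$ satisfies $\E|y\cdot g|\le\Psi(S)$. The Gaussian Poincar\'e inequality then gives $\E N(Sg)^2\le3\Psi(S)^2$. So one round estimates $\Psi(S)$ to inverse polynomial relative error.
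\item[(b)] $\Psi$ is a norm on matrices. It depends only on $SS^\top$ and, by Jensen's inequality, is nondecreasing in $SS^\top$. In particular $\Psi(SB)\le\|B\|\Psi(S)$.
\item[(c)] For symmetric $X$ and invertible $S$, the function $t\mapsto\ln\Psi(Se^{tX})$ is convex. To see this, let the orthogonal matrix $U$ diagonalize $X$. The norm $y\mapsto\Psi(SU\operatorname{diag}(y))$ is invariant under sign changes. On the positive orthant it is therefore a maximum of linear forms with nonnegative coefficients. Each such form is log-convex in $\ln y$.
\end{enumerate}
The next lemma solves a local problem for $\Psi$. It is where the exponent $1/3$ arises.

\begin{lemma}\label{lem:trust}
Let $\mathcal B$ be the set of symmetric matrices $B$ with $I/2\preceq B\preceq2I$ and $\det B\ge1$. Given an invertible $S$ and $0<\zeta\le1/2$, one can find $B'\in\mathcal B$ with $\Psi(SB')\le(1+\zeta)\min_{B\in\mathcal B}\Psi(SB)$, with high probability, in $O(n^{1/3}\log(1/\zeta))$ rounds of $\poly(n,1/\zeta)$ queries.
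\end{lemma}

\begin{proof}
Using (a), rescale $S$ so that $2/3\le\Psi(S)\le1$. We work in the space of symmetric matrices with the Frobenius norm. Let $H(X)=\Psi(S(I+X))$ and $\C=\mathcal B-I$. The set $\C$ is convex, contains $0$, and lies in the ball of radius $R=\sqrt n$. By (b), $H$ is convex and $1$-Lipschitz, and $H\ge1/3$ on $\C$.

We check local estimation with $\rho=1/20$. The value $H(X)$ is the mean of $h=N(S\,\cdot)$ under the centered Gaussian $P_X$ with covariance $(I+X)^2$. Let $Y\in\C$ and $\|X-Y\|_F\le1/10$, and write
$$(I+Y)^{-1}(I+X)^2(I+Y)^{-1}=I+E .$$
Since $\|(I+Y)^{-1}(X-Y)\|_F\le1/5$, we have $\|E\|_F\le1/2$. The measure $(dP_X/dP_Y)^2\,dP_Y$ has total mass $\det(I-E^2)^{-1/2}\le2$. After normalization it is a centered Gaussian with covariance
$$(I+Y)(I+E)(I-E)^{-1}(I+Y)\preceq12I .$$
By (a) and (b), the second moment in Lemma~\ref{lem:estimate} is at most $72$, so that lemma applies.

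Now use Lemma~\ref{lem:deep} with the projection learner and $d=n^{1/3}$. The mistake bound is $R^2/d^2=n^{1/3}$. Put $\zeta'=\zeta/20$, $v_0=1$ and $k=\lceil\tau^{-1}\ln(1/\zeta')\rceil$, and choose $\eta$ so that $10kR\eta/\rho\le\zeta'$. Try all multiples of $\zeta'$ in $[0,2]$ as values of $v$. Some run returns a point of $\C$ whose value is at most $\min_\C H+3\zeta'$. Estimating the values of all outputs within $\zeta'$ and selecting the least gives an error of at most $5\zeta'\le\zeta\min_\C H$.
\end{proof}

\begin{lemma}\label{lem:position}
Let $N$ be $\kappa$-conditioned. In $\tO(n^{1/3}\log\kappa)$ rounds of $\poly(n,\log\kappa)$ queries one can find, with high probability, an invertible $S$ such that $\bar N=N(S\,\cdot)$ satisfies
$$\E\bar N(g)\le1\qquad\text{and}\qquad A:=\E[\nabla\bar N(g)\,g^\top]=\E[\bar N(g)(gg^\top-I)]\succeq\frac1{2n}I .$$
Consequently $|x|/(2n)\le\bar N(x)\le2|x|$ for all $x$.
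\end{lemma}

\begin{proof}
The two expressions for $A$ agree by Gaussian integration by parts. We approximately minimize the scale-invariant function
$$J(S)=\ln\Psi(S)-\tfrac1n\ln|\det S| .$$
Let $J^\star$ be its infimum. We have $\Psi(S)\ge\E|Sg|\ge\|S\|/2$ and $\Psi(I)\le\kappa\sqrt n$, so $J(I)-J^\star\le\ln(2\kappa\sqrt n)$.

\emph{Controlling the condition number.} Let $\zeta\le1/2$ be chosen below, and put $\mu=\zeta/(2\kappa\sqrt n)$ and $D=4\ln(2/\mu)$. Define $S^+=(SS^\top+\mu^2\|S\|^2I)^{1/2}$. Its condition number is at most $2/\mu$, and $\det S^+\ge|\det S|$. The vector $S^+g$ is distributed as $Sg+\mu\|S\|g'$ for an independent Gaussian $g'$. Hence $\Psi(S^+)\le(1+\zeta)\Psi(S)$ and $J(S^+)\le J(S)+\zeta$. In particular, there is a matrix $S^\circ$ with condition number at most $2/\mu$ and $J(S^\circ)\le J^\star+2\zeta$.

\emph{The iteration.} Start from $S=I$, and repeatedly replace $S$ by $(SB')^+$, where $B'$ is given by Lemma~\ref{lem:trust}. For the analysis, use the polar decomposition to write $S^{-1}S^\circ=c\,e^XU$, where $c>0$, $U$ is orthogonal, and $X$ is symmetric with $\tr X=0$. Then $J(Se^X)=J(S^\circ)$. The bounds on the condition numbers give $\|X\|\le D/2$, so $e^{X/D}\in\mathcal B$. By (c),
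$$J((SB')^+)-J(S^\circ)\le J(Se^{X/D})-J(S^\circ)+2\zeta\le(1-1/D)\big(J(S)-J(S^\circ)\big)+2\zeta .$$
After $\lceil D\ln(D/\zeta)\rceil$ steps, $J(S)\le J^\star+5D\zeta$. Choose $\zeta=1/\poly(n,\log\kappa)$ so that $5D\zeta\le c_0/n^2$ for a small constant $c_0$. The number of rounds is as claimed. Finally, rescale $S$ so that $2/3\le\Psi(S)\le1$.

\emph{The bound on $A$.} For a unit vector $a$, let
$$\psi(t)=\Psi(S(I+taa^\top))=\E[\bar N(g)\,q_t(a\cdot g)],$$
where $q_t$ is the density of a centered normal with variance $(1+t)^2$ relative to the standard one. Then $\psi'(0)=a^\top Aa$. For $|t|\le1/10$, the function $\partial_t^2q_t$ is uniformly bounded in Gaussian $L_2$. So (a) and Cauchy--Schwarz give $|\psi''(t)|\le C\Psi(S)$ for a universal constant $C\ge1$. For $0<t\le1/10$, near-optimality of $S$ implies
$$t\,\frac{a^\top Aa}{\Psi(S)}+Ct^2\ \ge\ \ln\frac{\psi(t)}{\Psi(S)}\ \ge\ \frac{\ln(1+t)}n-\frac{c_0}{n^2}\ \ge\ \frac tn-t^2-\frac{c_0}{n^2}.$$
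Take $t=1/(8(C+1)n)$ and $c_0=1/(64(C+1))$. This gives $a^\top Aa\ge3\Psi(S)/(4n)\ge1/(2n)$.

The bound $\bar N(x)\le2|x|$ follows from (a). For the other bound, $|\nabla\bar N(g)\cdot x|\le\bar N(x)$ implies $|x|^2/(2n)\le x^\top Ax\le\bar N(x)\E|g\cdot x|\le\bar N(x)|x|$.
\end{proof}

\subsection{A certificate for an unknown norm}

Lemma~\ref{lem:position} places the unit ball of $\bar N$ inside $\Ball(0,2n)$, whose Gaussian width is of order $n^{3/2}$. The next lemma certifies the much smaller width $O(n\log n)$, one direction at a time.

\begin{lemma}\label{lem:certificate}
Let $\bar N$ be as in Lemma~\ref{lem:position}. After one preliminary round, with high probability, we have a procedure that is a certificate of width $O(n\log n)$ and size $\poly(n)$ for every $x^\star$ with $\bar N(x^\star)\le1$.
\end{lemma}

\begin{proof}
Let $Y=\nabla\bar N$, so that $|Y|\le2$ and $|Y\cdot x^\star|\le1$ almost everywhere. The second bound is two-sided because $\bar N$ is symmetric. For $|t|\le1/2$, define
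\begin{equation}\label{eq:ou}
U_tY(\theta)=\E Y\big(t\theta+\sqrt{1-t^2}\,g\big)=\E\Big[\frac{\bar N(t\theta+\sqrt{1-t^2}\,g)-\bar N(t\theta)}{\sqrt{1-t^2}}\;g\Big].
\end{equation}
Let $Y=\sum_{j\ge0}Y_j$ be the Hermite decomposition by degree. Then $Y_1(\theta)=A\theta$, and $U_tY=\sum_jt^jY_j$ in Gaussian $L_2$.

Choose $q=O(\log n)$ with $4q2^{-q}\le n^{-2}$. Bernstein's inequality states that every polynomial $\pi$ of degree at most $q$ satisfies $|\pi'(0)|\le2q\max_{|t|\le1/2}|\pi(t)|$. By duality and Carath\'eodory's theorem, there is a signed measure $\nu$ on at most $q+2$ points of $[-1/2,1/2]$, with total variation at most $2q$, such that $\int\pi\,d\nu=\pi'(0)$ for all these polynomials.

Let $Z=\int U_tY\,d\nu(t)$. Its Hermite components of degree at most $q$ vanish, except for $Y_1$. For $j>q$, the component $Y_j$ is multiplied by a number of absolute value at most $2q2^{-q}$. Therefore
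\begin{equation}\label{eq:Z}
|Z(\theta)\cdot x^\star|\le2q\ \text{ for every }\theta,\qquad \E|Z(g)-Ag|\le4q2^{-q}\le n^{-2}.
\end{equation}
The last integrand in \eqref{eq:ou} has length at most $2|g|^2$. So for every $\theta$, one round of $\poly(n)$ queries gives an unbiased estimate $\hat Z(\theta)$ of $Z(\theta)$ with mean squared error at most $n^{-4}$.

In the preliminary round, compute a symmetric matrix $\hat A$ with $\|\hat A-A\|_F\le n^{-2}$. Then $P=(4n\hat A)^{-1}$ satisfies $0\prec P\preceq I$. On input $\theta$, the certificate draws a fresh Gaussian $g'$ and returns
$$b(\theta)=4n\big(2q+2n\,|\hat Z(\theta')-\hat A\theta'|\big),\qquad\text{where }\ \theta'=P\theta+(I-P^2)^{1/2}g' .$$
We check Definition~\ref{def:cert}. Since $4n\E[\hat A\theta']=\theta$ and $\hat Z$ is unbiased,
$$\theta\cdot x^\star=4n\,\E\big[Z(\theta')\cdot x^\star+(\hat A\theta'-\hat Z(\theta'))\cdot x^\star\big]\le\E b(\theta),$$
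by \eqref{eq:Z} and $|x^\star|\le2n$. This is (i). If $\theta$ is a standard Gaussian, then so is $\theta'$, and $\E|\hat Z(\theta')-\hat A\theta'|\le3n^{-2}$. This gives (ii) with $W=8nq+24$. Property (iii) holds with $V=\poly(n)$ because $|Z|\le4q$ and $\|\hat A\|\le3$.
\end{proof}

\subsection{Norm minimization}

\begin{lemma}\label{lem:norm}
Given the matrix $S$ of Lemma~\ref{lem:position}, a $(1+\eps)$-approximation for norm minimization can be found with high probability in $\tO(\sqrt{n/\eps})$ further rounds of $\poly(n,1/\eps)$ queries.
\end{lemma}

\begin{proof}
Replace $N$ by $\bar N$ and $K$ by $S^{-1}K$. If $0\in K$, return it. Otherwise $\min_{x\in K}|x|$ determines $\OPT=\min_K\bar N$ within a factor $4n$. By trying $O(\beta^{-1}\log n)$ values in parallel, we may assume that we know a number $\mu\in[\OPT,(1+\beta)\OPT]$.

Let $\C=(K/\mu)\cap\Ball(0,2n)$, and let $x^\star$ be a minimizer divided by $\mu$. Then $\bar N(x^\star)\le1$ and $x^\star\in\C$. Let $\sigma=\eps/8$ and $H(x)=\E\bar N(x+\sigma g)$, so that $\bar N\le H\le\bar N+\sigma$. Let $W=O(n\log n)$ be the width in Lemma~\ref{lem:certificate}. Apply Lemma~\ref{lem:deep} with
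$$R=2n,\quad\rho=\sigma,\quad v_0=\sigma,\quad v=1+\sigma,\quad k=\big\lceil\sqrt{W/\sigma}\big\rceil,\quad d=k\sigma .$$
Then $\tau=1/k$ and $s\ge1/2$. Local estimation holds by Lemma~\ref{lem:estimate}, with $\eta$ chosen so that $10kR\eta/\rho\le\sigma$. Lemmas~\ref{lem:learner} and~\ref{lem:certificate} give the mistake bound $4\ell W/d\le4\ell k$.

After $\tO(k)$ rounds we obtain $p\in\C$ with $s\bar N(p)\le H(sp)\le s+2\sigma$. So $\mu p\in K$ has norm at most $(1+\beta)(1+\eps/2)\OPT\le(1+\eps)\OPT$. A final round selects the best output.
\end{proof}

\section{The Hard Families of Functions}\label{sec:hard}

Fix an $r$-adaptive algorithm with $Q$ queries per round, and let $T=r+1$. Each hard function is built from $T$ independent random pieces, of which a round reveals at most one. The following lemma is the usual form of this argument; compare the obfuscating oracle of \cite{BS18b}.

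\begin{lemma}\label{lem:reveal}
Let a random function $f$ be determined by independent $\omega_1,\dots,\omega_T$, and let $f_i$ be determined by $\omega_1,\dots,\omega_i$. Suppose that for every $x$ and $i\le T$ there is an event $E_i(x)$, determined by $\omega_i,\dots,\omega_T$ and of probability at least $1-1/(nTQ)$, on which $f(x)=f_i(x)$. Then, with probability at least $1-1/n$, the event $E_T(\hat x)$ holds for the output $\hat x$ of the algorithm on $f$.
\end{lemma}

\begin{proof}
Fix the coins of the algorithm, and consider the run in which round $i$ is answered by $f_i$. The queries of round $i$ in this run are independent of $\omega_i,\dots,\omega_T$, and the output is independent of $\omega_T$. By a union bound over at most $rQ+1\le TQ$ points, with probability $1-1/n$ the event $E_i(x)$ holds for every query $x$ of every round $i$, and $E_T$ holds for the output. By induction on the rounds, this run then coincides with the run on $f$.
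\end{proof}

In the next two lemmas we may assume that $r\le\sqrt n$, since otherwise the bounds are trivial. In all three, averaging over the random function gives a fixed instance on which the algorithm fails with probability at least $1-2/n$.

\subsection{Concave functions on the simplex}

\begin{lemma}\label{lem:lbconcave}
For nonnegative monotone concave functions on $\{x\ge0:\sum_jx_j\le1\}$, the algorithm has approximation factor $\Omega(n/(r^2\log(nQ)))$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log_2(nTQ)\rceil$, and let each $\omega_t$ be a list of $k$ independent uniform indices in $[n]$. Define
$$f_i(x)=\min_{t\le i}\Big(\min_{j\in\omega_t}x_j+\frac{2t}n\Big),\qquad f=f_T .$$
Let $E_i(x)$ be the event that $x_j\le2/n$ for some $j\in\omega_i$. At most half of the coordinates of $x$ exceed $2/n$, so this event has probability at least $1-2^{-k}$. When it holds, the $i$th term is at most $2(i+1)/n$ and all later terms are at least this large. Hence $f(x)=f_i(x)$.

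By Lemma~\ref{lem:reveal}, with probability $1-1/n$ the output has value at most $2(T+1)/n$. Spreading unit mass evenly over the at most $kT$ listed indices gives a value of at least $1/(kT)$. The ratio is at least $n/(2kT(T+1))$.
\end{proof}

\subsection{Norms with hidden directions}

\begin{lemma}\label{lem:lbnorm}
For minimizing $n$-conditioned norms over a hyperplane, the algorithm has approximation factor $\Omega(n/(r^2\log(nQ)))$.
\end{lemma}

\begin{proof}
Write $x=(x_0,x_1,\dots,x_T,x')$, where $x_0\in\R$, each block $x_t$ has dimension $k=\lfloor(n-1)/T\rfloor$, and $x'$ holds the remaining coordinates. The hyperplane is $x_0=1$. Let $\delta^2=2\ln(2nT^2Q)/k$. We prove that the factor is at least $1/(3T\delta^2)$, so we may assume that $3T\delta^2\le1$.

Let $\omega_t$ be uniform in $\{\pm1/\sqrt k\}^k$, and define a norm on the $t$th block by
$$\|u\|_{(t)}=\max\{y\cdot u:\ |y|\le1,\ |y\cdot\omega_t|\le\delta\}.$$
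It lies between $\delta|u|$ and $|u|$. It equals $|u|$ whenever $|\omega_t\cdot u|\le\delta|u|$, and $\|\omega_t\|_{(t)}=\delta$. Let
$$N_i(x)=\max\Big\{|x'|,\ \max_{t\le i}\|x_t\|_{(t)},\ \max_{t>i}|x_t|,\ \max_{t\le i}\frac{|x_0-\omega_t\cdot x_t|}{2t\delta}\Big\},\qquad N=N_T ,$$
where $t$ ranges over $[T]$. We have $N(x)\le|x|/\delta$. Also, $N(x)\le1$ implies $|x_t|\le1/\delta$, $|x_0|\le2/\delta$ and $|x'|\le1$, so $|x|\le\sqrt{T+5}/\delta$. Since $\sqrt{T+5}/\delta^2\le n$, a fixed multiple of $N$ is $n$-conditioned.

Let $E_i(x)$ be the event that $|\omega_t\cdot x_t|\le\delta|x_t|$ for all $t\ge i$. By Hoeffding's inequality, it fails with probability at most $2Te^{-k\delta^2/2}=1/(nTQ)$. When it holds, $\|x_t\|_{(t)}=|x_t|\le N_i(x)$ for $t\ge i$, and for $t>i$ we have
$$|x_0-\omega_t\cdot x_t|\le|x_0-\omega_i\cdot x_i|+2\delta N_i(x)\le2(i+1)\delta N_i(x)\le2t\delta N_i(x).$$
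Hence $N(x)=N_i(x)$.

By Lemma~\ref{lem:reveal}, with probability $1-1/n$ the output satisfies
$$1=\hat x_0\le|\hat x_0-\omega_T\cdot\hat x_T|+\delta|\hat x_T|\le3T\delta\,N(\hat x).$$
On the other hand, the feasible point $(1,\omega_1,\dots,\omega_T,0)$ has norm $\delta$.
\end{proof}

\subsection{Norms with a hidden subspace}

\begin{lemma}\label{lem:lbrounding}
Let $\alpha\ge1$, $r\le n^{1/3}$ and $Q=\poly(n)$. The algorithm does not achieve an $\alpha$-approximation for minimizing $\alpha n$-conditioned norms over a hyperplane.
\end{lemma}

\begin{proof}
Let $k=\lfloor n/(2T)\rfloor$, and let $\omega_t$ be a $k\times n$ matrix of independent centered normals with variance $1/k$. Let $E_i(x)$ be the event that $e^{-\delta}|x|\le|\omega_tx|\le e^{\delta}|x|$ for all $t\ge i$. By concentration of the chi-squared distribution, it has the probability required in Lemma~\ref{lem:reveal} for some $\delta=O(\sqrt{\log n/k})$. Note that $\delta=o(1)$ and $\delta T=O(\sqrt{\log n})$. Define
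$$N_i(x)=\max\Big\{|x|,\ \max_{t\le i}\,4\alpha\,e^{2\delta(T-t)}|\omega_tx|\Big\},\qquad N=N_T .$$
On $E_i(x)$ the $i$th term dominates the later ones, so $N(x)=N_i(x)$.

The hyperplane is $e_1\cdot x=1$. By Lemma~\ref{lem:reveal}, with probability $1-1/n$ the output satisfies $N(\hat x)\ge4\alpha e^{-\delta}|\hat x|>2\alpha$.

The common kernel of the matrices $\omega_t$ is a uniformly random subspace of dimension at least $n/2$. With probability $1-e^{-\Omega(n)}$, the projection $u$ of $e_1$ onto it has $|u|\ge1/2$, and $\|\omega_t\|\le2\sqrt n$ for all $t$. In that case the feasible point $u/|u|^2$ has norm at most $2$. Moreover $N(x)\le8\alpha e^{2\delta T}\sqrt n\,|x|\le\alpha n|x|$ for all $x$, so $N$ is $\alpha n$-conditioned.
\end{proof}

\section{Proof of the Main Theorems}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
The algorithm is Lemma~\ref{lem:concave} and the lower bound is Lemma~\ref{lem:lbconcave}. With $\eps=\alpha-1$ and $Q=\poly(n)$, they show that an $\alpha$-approximation takes $\tO(\sqrt{n/\alpha})$ rounds and requires $\Omega(\sqrt{n/(\alpha\log n)})$ rounds.
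\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
The algorithm runs Lemma~\ref{lem:position} and then Lemma~\ref{lem:norm}. With $\eps=\min\{\alpha-1,n\}$ and $\kappa\le\poly(n)$, it takes $\tO(n^{1/3}+\sqrt{n/\alpha})$ rounds. When $\kappa\ge\alpha n$, the norms of Lemmas~\ref{lem:lbnorm} and~\ref{lem:lbrounding} are $\kappa$-conditioned. The first lemma shows that $\Omega(\sqrt{n/(\alpha\log n)})$ rounds are necessary, and the second that more than $n^{1/3}$ are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
By Lemma~\ref{lem:position}, the matrix $L=S^{-1}/(2n)$ gives a $4n$-rounding. Conversely, given an $\alpha$-rounding, the minimizer of $|Lx|$ over a hyperplane is an $\alpha$-approximation and costs no further queries. Lemma~\ref{lem:lbrounding} therefore gives the lower bound.
\end{proof}

\end{document}
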